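# A short proof of the Andrieu–Atchadé bound for adaptive MCMC algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andrieu and Atchadé bounded the total variation distance between a block of an adaptive Markov chain Monte Carlo (MCMC) process and a block of the stationary chain that it learns to imitate. We derive their bound, under the same assumptions, from a single telescoping sum whose terms all obey the same estimate. The only external input is the geometric ergodicity bound that defines the rate in the statement. A separate example shows that our choice of this rate cannot be improved in general.

**Key words:** Adaptive MCMC, Asymptotic stationarity, Geometric ergodicity, Perturbation bounds, Total variation.

**MSC Numbers:** 60J05, 60J22, 65C40

## 1 Introduction

An MCMC algorithm samples from a distribution $\pi$ by running a Markov kernel that leaves $\pi$ invariant. Usually a whole family $\{P_\theta,\ \theta\in\Theta\}$ of such kernels is available, and a good value of $\theta$ depends on unknown features of $\pi$. Adaptive algorithms, such as that of Haario et al. (2001), estimate this value during the run. They compute $\theta_n$ from $X_0,\dots,X_n$ and draw $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$.

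The resulting process is not Markovian in general, and its ergodicity requires proof. Martingale methods (Andrieu and Moulines (2006), Laitinen and Vihola (2024)) and coupling (Roberts and Rosenthal (2007)) both serve this purpose. For recent quantitative results in other settings, see Brown and Rosenthal (2024) and Hofstadler and Rudolf (2026).

Andrieu and Atchadé (2007), hereafter AA, asked a finer question. If $\theta_n\to\theta^*$, how close is the law of $(X_n,\dots,X_{n+p})$ to that of a block of the stationary chain with kernel $P_{\theta^*}$? Their main result, Theorem 2.1, bounds the total variation distance in terms of the mean square errors of $\theta_n$. (Our references to AA, including comments on the proof, concern the manuscript of October 2005.)

Their proof is the only one we know. It restricts attention to product test functions and then has two stages, each with its own proposition and telescoping sum. One controls the marginal law at the start of the block, and the other the transitions inside it. Polynomial rates are obtained by tuning a window of logarithmic length. This window reappears in Atchadé and Wang (2015). The two stages reappear in Truquet (2016, Theorem 1), for inhomogeneous Markov chains under a uniform contraction condition.

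This note gives a proof in one stage. We fix an arbitrary event for the block and consider its conditional probability if $P_{\theta^*}$ were used from time $j$ onwards. After centering, this function satisfies one bound that is valid both before and inside the block. We can therefore telescope straight through time $n$. No reduction to product functions, auxiliary proposition or choice of window is needed.

The tools are not new. Changing one transition at a time is the standard device of perturbation theory for Markov chains (Mitrophanov (2005), Rudolf and Schweizer (2018)). It also underlies the simulation lemma of reinforcement learning (Kearns and Singh (2002), Foster and Rakhlin (2023)). The use of Cauchy–Schwarz with the square root of the drift function is taken from AA, who also use a backward recursion for product functions. Our contribution is the reduction of the whole theorem to one estimate, together with an example that identifies the best geometric rate.

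Section 2 contains the assumptions, the statements and some comments. The complete proof of the bound is in Section 3.1. The example, which that proof does not use, is in Section 3.2.

## 2 Statement and discussion of the results

Let $\pi$ be a probability measure on a measurable space $(\mathcal X,\mathcal B)$ and let $(\Theta,|\cdot|)$ be a normed space. Consider Markov kernels $P_\theta$ on $\mathcal X$ such that $(\theta,x)\mapsto P_\theta(x,A)$ is measurable for each $A\in\mathcal B$. For a signed measure $\mu$ and a function $W\ge1$, put $\|\mu\|_W=\sup_{|f|\le W}|\mu(f)|$. The case $W\equiv1$ is written $\|\mu\|_{TV}$, so that $\|\mu-\mu'\|_{TV}=2\sup_A|\mu(A)-\mu'(A)|$ for probability measures. We abbreviate $x_{i:j}=(x_i,\dots,x_j)$ and $t^+=\max(t,0)$.

The adaptive process starts from fixed values $\theta_0$ and $X_0=x_0$. Each $\theta_j$ is a measurable function of $X_{0:j}$, and
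$$\mathbb P(X_{j+1}\in A\mid X_{0:j})=P_{\theta_j}(X_j,A).$$

The assumptions are those of AA.

**(A1)** Every $P_\theta$ leaves $\pi$ invariant. There are a measurable $V:\mathcal X\to[1,\infty)$, a set $D\in\mathcal B$, a probability measure $\nu$ with $\nu(D)>0$, and constants $\varepsilon\in(0,1]$, $\lambda\in(0,1)$, $b\in[0,\infty)$ such that, for all $\theta$, $x$ and $A$,
$$P_\theta(x,A)\ge\varepsilon\nu(A)\mathbf 1_D(x),\tag{1}$$
$$P_\theta V(x)\le\lambda V(x)+b\mathbf 1_D(x).\tag{2}$$

It is classical that (A1) provides $r\in(0,1)$ and $R_0<\infty$ with
$$\|P_\theta^k(x,\cdot)-\pi\|_V\le R_0\,r^kV(x)\qquad(\theta\in\Theta,\ x\in\mathcal X,\ k\ge0).\tag{3}$$
This is Theorem 1.1 of Baxendale (2005). That theorem asks in addition that $P_\theta V$ be bounded on $D$, which is arranged by replacing $D$ with $D\cap\{V\le d\}$ and $\lambda$ with $\lambda+b/d$, for $d$ large. As in AA, (3) is part of the setting, since the theorem takes its rate from it. We call $r\in(0,1)$ *admissible* if (3) holds for some finite $R_0$.

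**(A2)** For each $s\in[0,1]$ there is $L_s<\infty$ such that, for all $\theta$, $\theta'$ and $x$,
$$\|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)\|_{V^s}\le L_s|\theta-\theta'|V^s(x).\tag{4}$$

**(A3)** There are $\theta^*\in\Theta$, positive numbers $\alpha_j\to0$ and $K<\infty$ such that
$$\big(\mathbb E|\theta_j-\theta^*|^2\big)^{1/2}\le K\alpha_j\qquad(j\ge0).\tag{5}$$

Write $P=P_{\theta^*}$. Two probability measures are at distance at most 2, so (3) gives $\|P^k(x,\cdot)-\pi\|_{TV}^2\le2R_0r^kV(x)$. Hence $\rho=\sqrt r$, which is itself admissible, satisfies
$$\|P^k(x,\cdot)-\pi\|_{TV}\le R\,\rho^kV^{1/2}(x)\qquad(x\in\mathcal X,\ k\ge0)\tag{3$'$}$$
for some $R\ge1$. This kind of interpolation is standard; compare Rudolf and Schweizer (2018, Section 3.2).

Let $\mathbb P^{(n,p)}$ be the law of $X_{n:n+p}$. Let $\mathbb Q$ be the law of the Markov chain with kernel $P$ and initial distribution $\pi$, and let $\mathbb Q^{(0,p)}$ be the law of its first $p+1$ states.

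**Theorem 2.1** (Andrieu and Atchadé). *Assume (A1–3). There are an admissible $\rho$ and a constant $C<\infty$ such that, for all integers $0\le i<n$ and $p\ge0$,*
$$\|\mathbb P^{(n,p)}-\mathbb Q^{(0,p)}\|_{TV}\le C\Big\{\rho^{n-i}+\sum_{j=i}^{n-1}\alpha_j\rho^{n-1-j}+\sum_{j=n}^{n+p-1}\alpha_j\Big\}.\tag{6}$$
*In fact (6) holds for every $\rho\in(0,1)$ satisfying (3′), and in particular for the square root of any admissible rate. If $\alpha_j\propto j^{-\gamma}$ for $j\ge1$, where $\gamma>0$, then there is $C'<\infty$ such that, for all $n\ge1$ and $p\ge0$,*
$$\|\mathbb P^{(n,p)}-\mathbb Q^{(0,p)}\|_{TV}\le C'\sum_{j=n}^{n+p}\alpha_j.\tag{7}$$

*Proof.* This is proved in Section 3.1. □

Taking $i=i_n$ gives the statement in AA, whose last sum in (6) contains the further term $\alpha_{n-1}$. Our constant is explicit and does not depend on $\{i_n\}$:
$$C=2R\sqrt M\,\max(1,KL_{1/2}),\qquad M=\max\{V(x_0),\,b/(1-\lambda)\}.$$

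### 2.1 Asymptotic stationarity

The limit results that AA draw from the bound follow at once. Write $\mathbb P^{(n)}$ for the law of $(X_n,X_{n+1},\dots)$.

**Corollary 2.1.** *Assume (A1–3). If $\mathcal X$ is Polish with its Borel $\sigma$-algebra, then $\mathbb P^{(n)}\to\mathbb Q$ weakly. If $\sum_j\alpha_j<\infty$, then $\|\mathbb P^{(n)}-\mathbb Q\|_{TV}\to0$ on any state space.*

*Proof.* Take $i=0$ in (6). Since $\alpha_j\to0$, the bound tends to zero for each fixed $p$. On a countable product of Polish spaces, convergence of the finite-dimensional laws implies weak convergence. If $\sum_j\alpha_j<\infty$, the bound tends to zero uniformly in $p$. The second claim follows because every measurable set of paths can be approximated by cylinder sets under $\mathbb P^{(n)}+\mathbb Q$. □

### 2.2 The geometric rate

AA describe $\rho$ by reference to (3), which asserts that some rate exists. The proof of their Proposition 5.1 uses convergence at rate $\rho$ in the $V^{1/2}$-norm. This implies (3′), so Theorem 2.1 covers every rate available to their argument.

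One may ask whether (6) holds for *every* admissible rate. When $\alpha_j\propto j^{-\gamma}$ it does, by (7): the braces in (6) are at least $\sum_{j=n-1}^{n+p-1}\alpha_j$, and $\alpha_{j+1}/\alpha_j$ is bounded. For general $\{\alpha_j\}$ that stronger statement is false, and the square root is exactly the loss that must be accepted.

**Theorem 2.2.** *For each $r\in(0,1)$ there is an adaptive process satisfying (A1–3), with $r$ admissible, for which (6) fails for every $\rho\in(0,\sqrt r)$ and every finite $C$.*

*Proof.* The example is constructed in Section 3.2. □

### 2.3 Comments and discussion

**Remark 2.1.** The proof uses (A2) only for $s=1/2$ and $\theta'=\theta^*$. From (A1) it uses only (3′) and the inequality $P_\theta V\le\lambda V+b$. In particular, once these hold, the kernels other than $P$ need not preserve $\pi$.

**Remark 2.2.** Working with arbitrary events also avoids a step that AA leave unjustified. A bound for products $\prod_kf_k(x_k)$ with $|f_k|\le1$ does not by itself bound total variation. For example, let $\mathcal X=\{0,1\}^d$, $m=2^d$ and $H(x,y)=(-1)^{x\cdot y}\mathbf 1(x\ne0)$. The probability measures $(1+H)/m^2$ and $1/m^2$ on $\mathcal X^2$ are at distance $1-1/m$. But $H$ has operator norm $\sqrt m$, so their integrals of any such product differ by at most $m^{-1/2}$.

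## 3 Proofs

### 3.1 Proof of Theorem 2.1

*Proof.* Let $\rho$ satisfy (3′). By (2), $\mathbb EV(X_{j+1})\le\lambda\mathbb EV(X_j)+b$, and so by induction
$$\mathbb EV(X_j)\le M\qquad(j\ge0).\tag{8}$$

Fix a measurable set $A\subset\mathcal X^{p+1}$ and put $N=n+p$. Define, backwards in time,
$$h_N(x_{0:N})=\mathbf 1_A(x_{n:N})-\mathbb Q^{(0,p)}(A),\qquad h_j(x_{0:j})=\int P(x_j,dy)\,h_{j+1}(x_{0:j},y).$$
These functions are bounded by 1, and they satisfy
$$|h_j(x_{0:j})|\le R\,\rho^{(n-j)^+}V^{1/2}(x_j)\qquad(0\le j\le N).\tag{9}$$
For $j\ge n$ this holds because the right-hand side is at least 1. For $j<n$, note that $h_n$ depends on $x_n$ alone and that $\pi(h_n)=0$ by the definition of $\mathbb Q$. Thus $h_j(x_{0:j})=P^{n-j}h_n(x_j)-\pi(h_n)$, and (3′) applies.

Let $u_j=\mathbb E\,h_j(X_{0:j})$. By (8) and (9), $|u_i|\le R\sqrt M\rho^{n-i}$. For $j<N$, condition on $X_{0:j}$ and apply (4) to the function $y\mapsto h_{j+1}(X_{0:j},y)$, which is controlled by (9):
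$$
\begin{aligned}
|u_{j+1}-u_j|&=\Big|\mathbb E\int(P_{\theta_j}-P)(X_j,dy)\,h_{j+1}(X_{0:j},y)\Big|\\
&\le RL_{1/2}\,\rho^{(n-1-j)^+}\,\mathbb E\big[|\theta_j-\theta^*|\,V^{1/2}(X_j)\big]\\
&\le RL_{1/2}K\sqrt M\,\alpha_j\,\rho^{(n-1-j)^+}.
\end{aligned}\tag{10}
$$
The last line uses Cauchy–Schwarz, (5) and (8). Insert these bounds in
$$\mathbb P^{(n,p)}(A)-\mathbb Q^{(0,p)}(A)=u_N=u_i+\sum_{j=i}^{N-1}(u_{j+1}-u_j)$$
and take the supremum over $A$. This proves (6).

For (7), take $i=0$ and choose $c$ with $\alpha_j\le c(j+1)^{-\gamma}$ for all $j\ge0$. Since $n\le(j+1)(n-j)$ for $0\le j<n$,
$$\rho^n+\sum_{j=0}^{n-1}\alpha_j\rho^{n-1-j}\le(1+c)\,n^{-\gamma}\sum_{k\ge1}k^\gamma\rho^{k-1}.$$
The right-hand side is a constant multiple of $\alpha_n$, so (6) gives (7). □

**Remark 3.1.** AA write (5) as $O(\alpha_j)$. If this is required only for large $j$, the theorem still holds with a larger constant. Indeed, (8) and (9) always give $|u_{j+1}-u_j|\le2R\sqrt M\rho^{(n-1-j)^+}$. Since $\alpha_j>0$, this can replace (10) for finitely many $j$.

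### 3.2 Proof of Theorem 2.2

*Proof.* We use a chain that descends from high states one step at a time, and we adapt only at a rare high state.

*The kernels.* Let $\mathcal X=\{0,1,\dots\}$ and $V(x)=r^{-x}$. Let $Z_0,Z_1,\dots$ be independent with law $q$, where
$$q(k)=\frac{(1-r)^2r^k}{2k^2}\qquad(k\ge1)$$
and $q(0)>0$ is the remaining mass. Then $\mathbb E[V(Z_0)\mathbf 1(Z_0\ge1)]\le(1-r)^2$.

Let $P(x,\cdot)$ be the law of $\max(x-1,Z_0)$, and let $\pi$ be the law of $Y=\sup_{l\ge0}(Z_l-l)$. The inequality
$$V(Y)\le1+\sum_{l\ge0}r^lV(Z_l)\mathbf 1(Z_l\ge1)$$
shows that $Y$ is almost surely finite and that $\pi(V)\le2-r<1/r$. In particular $\pi(0)>0$. Separating the term $l=0$ in $Y$ shows that $\pi P=\pi$, whence $\pi(k)\ge\pi(0)q(k)$. For $\theta\in\mathbb R$, put $t=\min(|\theta|,1)$ and
$$P_\theta(x,\cdot)=(1-t)P(x,\cdot)+t\pi.$$

*Verification of (A1), (A2) and (3).* Put $\lambda=r(2-r)<1$. For $x\ge1$ we have $rV(x)\ge1$, and so
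$$PV(x)\le rV(x)+(1-r)^2\le\lambda V(x),\qquad\pi(V)\le\lambda V(x).$$
Both $PV(0)$ and $\pi(V)$ are at most 2. Thus (A1) holds with $D=\{0\}$, $\nu=\delta_0$, $b=2$ and $\varepsilon=\min(q(0),\pi(0))$. Jensen's inequality gives $\|P(x,\cdot)-\pi\|_{V^s}\le4V^s(x)$, so (A2) holds with $L_s=4$.

Run two $P$-chains with the same innovations, one from $x$ and one from an independent $Y'\sim\pi$. If they differ after $k$ steps, both are at most $\max(x,Y')-k$. Therefore
$$\|P^k(x,\cdot)-\pi\|_V\le2r^k\,\mathbb EV(\max(x,Y'))\le2r^kV(x)\pi(V)\le4r^kV(x).$$
Since $P_\theta^k(x,\cdot)-\pi=(1-t)^k(P^k(x,\cdot)-\pi)$, the rate $r$ is admissible.

*The adaptation.* Start from $X_0=0$. Set $\theta_j=1$ if $j=k^2$ and $X_j=k$ for some $k\ge1$, and set $\theta_j=0$ otherwise. By (8), $\mathbb P(X_{k^2}=k)\le Mr^k$. Hence (A3) holds with $\theta^*=0$, with $\alpha_{k^2}=r^{k/2}$ for $k\ge1$, and with $\alpha_j=r^j$ for all other $j$.

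*The two sides of (6).* Take $k\ge2$, $n=k^2+k-1$ and $i=p=0$. Let $\mu_j$ be the law of $X_j$. The $2k-2$ transitions preceding time $k^2$ all use $P$, so (3) and (8) give $\|\mu_{k^2}-\pi\|_{TV}=O(r^{2k})$. Moreover,
$$\mu_n=\mu_{k^2}P^{k-1}+\mu_{k^2}(k)\big(\pi-P^{k-1}(k,\cdot)\big).$$
A $P$-chain cannot go from $k$ to $0$ in $k-1$ steps. Consequently, for some $c'>0$ and all large $k$,
$$\|\mu_n-\pi\|_{TV}\ge\mu_n(0)-\pi(0)=\pi(k)\pi(0)+O(r^{2k})\ge c'r^k/k^2.\tag{11}$$

The right-hand side of (6) increases with $\rho$, so we may suppose $r\le\rho<\sqrt r$. Treat separately the index $j=k^2$, the earlier positive squares, and all remaining terms. The braces in (6) are then at most
$$r^{k/2}\rho^{k-2}+\frac{\rho^{3k-3}}{1-\rho}+(n+1)\rho^{n-1}=O\big((\rho\sqrt r)^k\big).$$
Since $\rho\sqrt r<r$, (11) contradicts (6) as $k\to\infty$. The further term $\alpha_{n-1}$ in AA's version at most doubles the braces, so the conclusion applies to that version too. □
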